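# The Limits of Covariance-Insured Screening: A Sharp Threshold in the Number of Tests per Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance-insured screening (CIS) judges each predictor by one test, whose conditioning set is read off the sample covariance matrix. We determine how much can be gained from better conditioning sets, nonlinear statistics and additional tests. The setting is a linear model with Gaussian errors, $s$ bounded nonzero coefficients and a fixed design. At a threshold of order $\lambda=\sqrt{\log p/n}$, the design splits into well-conditioned blocks of at most $q$ variables. Here $\log p$, $s$ and $q$ are powers of $n$, with $s,q\ll1/\lambda$.

Suppose each variable is decided by $m$ yes/no tests. The tests are chosen adaptively with full knowledge of the design, and each has a description of length polynomial in $n$. For any fixed $\gamma\in(0,1)$ and all $m\le(1-\gamma)s\log_2p$, the minimax signal strength for exact selection has order $\min\{1,s\sqrt{\min(s,q)}\,\lambda\}$, which one test already attains. For $m\ge(1+\gamma)s\log_2p$, this level is multiplied by $\sqrt{\log p/m}$ until it reaches $\lambda$.

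CIS with a rescaled cutoff is rate optimal below the threshold when $q\le s$. It is rate optimal among linear screeners for every $q$ in the stated range. The same threshold governs sure screening and, for worst-case coefficients, designs with independent Gaussian entries.

## 1 Introduction

In genomic studies the predictors are often too numerous to be fitted jointly, so each is first examined alone or together with a few others. Sure independence screening (SIS; Fan and Lv, 2008) uses marginal correlations for this purpose, and it can lose a variable whose effect is cancelled by its neighbors. Proposed remedies include the PC-simple algorithm (Bühlmann et al., 2010), tilting (Cho and Fryzlewicz, 2012), graphlet screening (Jin et al., 2014) and the projection method HOLP (Wang and Leng, 2016).

He et al. (2018) proposed CIS, which thresholds the sample covariance matrix and computes semi-partial correlations within the resulting blocks. With $s$ active variables and blocks of size $q$, their consistency theorem asks for coefficients exceeding $sq\lambda$ by a power of $n$, where $\lambda=\sqrt{\log p/n}$. This is far above the noise level $\lambda$. Since the covariance matrix is fully observed, one might hope to close the gap by choosing conditioning sets more carefully, or by trying many of them.

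This paper determines how far such changes can go, for Gaussian errors and the block designs of Section 4.1. We allow unlimited computation on the design and arbitrary adaptive tests on the response. When the tests have descriptions of polynomial length, nothing is gained until the number of tests *per variable* reaches $s\log_2p$. That is the number of bits needed to name the entire active set. At that point the required signal drops by a factor $\sqrt s$, and we find its order for all larger numbers of tests. We also find the exact rate of CIS and show that no linear screener improves on it.

Section 2 reviews earlier work, and Section 3 defines the class of rules and constructs optimal ones. Section 4 states the theorems, and Section 5 gives the designs behind the lower bounds. Section 6 discusses what remains open. The proofs are in the Appendix.

## 2 Related Works

### 2.1 Notation and Model

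Let $\mathbf y=\mathbf X\beta+\varepsilon$, where $\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]$ is a fixed $n\times p$ matrix, and let $\mathcal M_0=\{j:\beta_j\ne0\}$. Join $j$ and $l$ when $|\mathbf x_j^T\mathbf x_l|/n\ge\delta$. The connected components of this graph are the *blocks*. For a block $\mathcal S$, write
$$D=\mathbf X_{\mathcal S}^T\mathbf X_{\mathcal S}/n,\qquad z=\mathbf X_{\mathcal S}^T\mathbf y/n .$$
An output $\widehat{\mathcal M}$ achieves *selection* if $\widehat{\mathcal M}=\mathcal M_0$. It achieves *screening* if $\widehat{\mathcal M}\supseteq\mathcal M_0$ and $|\widehat{\mathcal M}|\le n$.

### 2.2 CIS and Linear Screeners

CIS keeps $j$ when $|\hat\rho_j|>\nu$, where $\hat\rho_j$ is the sample semi-partial correlation within the block of $j$. By the partitioned inverse formula,
$$\hat\rho_j=\frac{\sqrt n}{\|\mathbf y\|}\cdot\frac{(D^{-1}z)_j}{\sqrt{(D^{-1})_{jj}}}.\tag{1}$$
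A *linear screener* outputs $\{j:|\mathbf a_j^T\mathbf y|>\nu\}$, where each $\mathbf a_j$ is any function of $\mathbf X$ and $\nu$ is any function of $(\mathbf X,\mathbf y)$. SIS, HOLP and CIS are examples.

Wang et al. (2015) characterized consistent linear screeners by diagonal dominance. They suggested that a sample size quadratic in $s$ might be a common requirement for this class. The classical obstruction for linear maps is the rank bound of Alon (2009), which does not involve block size.

For random designs, the order of quantifiers matters. If $\beta$ is fixed before a design with independent sub-Gaussian entries is drawn, marginal screening works at level $(1+\|\beta\|_2)\lambda$ (Ahmed and Bajwa, 2017). If both the signal and the noise may depend on a Gaussian design, Chen et al. (2026) show that every method needs $n\gtrsim s^2$ to select at the noise level. In our setting, as in He et al., $\beta$ may depend on the design but the noise does not. Unrestricted selection is then possible at level $\lambda$, and the obstruction comes from treating variables separately.

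### 2.3 Ideas from Information Theory

Our class of rules is an asymmetric communication model in the sense of Miltersen et al. (1998), with one party holding $\mathbf X$ and the other $\mathbf y$. Hadar et al. (2019) showed that $m$ bits estimate one correlation to accuracy $m^{-1/2}$. All-or-nothing thresholds for recovering a whole sparse vector appear in Reeves et al. (2019) and Niles-Weed and Zadik (2021). Our question concerns one coordinate, whose answer is a single bit, so counting supports gives no lower bound.

The proofs borrow several ideas:

- Hiding one coefficient behind many weakly correlated predictors follows Cai and Guo (2017).
- Imitating a distribution by a random codebook is soft covering (Wyner, 1975; Cuff, 2016). We apply it to sparse superposition codes (Joseph and Barron, 2012).
- The upper bound uses random binning (Slepian and Wolf, 1973).
- Lemma 2 is a hypercontractive counterpart of results on partial sums by Dembo et al. (2001) and Kamath and Nair (2015). Its proof adapts the entropy method of Gross (1975).

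## 3 Proposed Method

### 3.1 Preamble

**Definition 1.** *Fix a family of Borel sets $A(\theta)\subseteq\mathbb R^n$, indexed by finite strings of real numbers. A test of length $L$ asks whether $\mathbf y\in A(\theta)$, where $\theta$ has at most $L$ terms and each term is $0$, $1$ or an entry of $\mathbf X$.*

**Definition 2.** *An $(m,L)$-rule decides whether to keep variable $j$ after at most $m$ tests of length $L$. Each string, and the final decision, may be any measurable function of $j$, the whole of $\mathbf X$, and the earlier answers obtained for $j$. The rule and its family of sets may depend on the parameters of Section 4.1 and on a random seed independent of the data.*

Thresholding a marginal, rank, distance, tilted or semi-partial correlation takes one test. So does asking whether $j$ survives a lasso or best subset fit on about $L/n$ columns, chosen from $\mathbf X$ in any way. Larger $m$ permits conditioning sets that depend on the response.

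### 3.2 Rules with One Test

Let $t$ be a lower bound on the nonzero $|\beta_j|$, and let $\tau$ be a lower bound on the eigenvalues of the blocks. Define $\mathrm{Sel}_\tau(D,z)$ as the support of a minimizer of
$$v^TDv-2v^Tz+\tau t^2\|v\|_0/16\qquad\text{over }\|v\|_0\le s.\tag{2}$$
For selection, keep $\mathrm{Sel}_\tau(D,z)$ in each block. For screening, keep a whole block when $\|z\|_\infty>\tau t/2$.

### 3.3 Rules with Many Tests

Suppose $(1+\gamma)s\log_2p\le m\le n$, and put $m'=\lceil\gamma m/20\rceil$.

**Step 1.** Use the seed to draw an $m'\times n$ matrix $\Gamma$ with independent $N(0,1/n)$ entries and a uniform vector $W\in[0,1]^{m'}$. Let $\tilde{\mathbf y}=\lfloor\Gamma\mathbf y+W\rfloor$ and $\tilde{\mathbf X}=\Gamma\mathbf X$. Spend $m-1$ tests on the values at $\tilde{\mathbf y}$ of independent uniformly random functions $\mathbb Z^{m'}\to\{0,1\}$. All variables share the seed.

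**Step 2.** Use these answers to identify $\tilde{\mathbf y}$ in the following set $\mathcal U$. It consists of the integer points within distance $4\sqrt{m'}$ of $\tilde{\mathbf X}v$ for some $s$-sparse $v\in[-1,1]^p\cap n^{-2}\mathbb Z^p$.

**Step 3.** If the goal is selection and $s\sqrt{\min(s,q)}\,\lambda>1$, output $\mathrm{Sel}_{\tau'}(\tilde{\mathbf X}^T\tilde{\mathbf X}/m',\tilde{\mathbf X}^T\tilde{\mathbf y}/m')$. The constant $\tau'$ is given in Step 1.3 of the Appendix.

**Step 4.** Otherwise, minimize $\|\tilde{\mathbf y}-\tilde{\mathbf X}v\|$ over $s$-sparse $v\in[-1,1]^p$, and round the minimizer to $\hat\beta\in n^{-2}\mathbb Z^p$. Spend the last test on the rule of Section 3.2, applied to $\mathbf y-\sum_{l\notin\mathcal S}\hat\beta_l\mathbf x_l$.

All of these tests have length at most $n^2$ for large $n$.

## 4 Asymptotic Properties

### 4.1 Conditions and Assumptions

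Fix constants $C_0\ge5$, $K\ge7$, $\tau\in(0,1/4]$ and $\gamma\in(0,1)$.

- **(C1)** $p=\lceil\exp(n^c)\rceil$, $s=\lceil n^a\rceil$ and $q=\lceil n^d\rceil+1$, where $0<c<1$, $b=(1-c)/2$, $0<a<b$ and $0\le d<b$.
- **(C2)** Each column has mean zero, squared norm $n$ and entries bounded by $K$. At $\delta=C_0\lambda$, each block has at most $q$ members, and its matrix $D$ has eigenvalues in $[\tau,1/\tau]$.
- **(C3)** $|\mathcal M_0|\le s$, and $t\le|\beta_j|\le1$ for $j\in\mathcal M_0$.
- **(C4)** $\varepsilon\sim N(0,I_n)$.
- **(C5)** $n^2\le L\le p^{1-\gamma}$.

Under (C1), $\lambda\sim n^{-b}$ and $\max(s,q)\lambda\to0$. Hence, for large $n$, (C2) places the eigenvalues of every principal submatrix of $\mathbf X^T\mathbf X/n$ of order at most $2\max(s,q)$ in $[\tau/2,2/\tau]$. Our instances therefore satisfy the design and noise assumptions of He et al., including standardization and bounded entries. They assume $d<b-a$, whereas we allow $d<b$.

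The *risk* of a rule is its largest failure probability over (C2) and (C3). A sequence $t_n$ is the *critical level* for a class of rules if there are constants $0<C_1<C_2$ such that:

- at $t=C_2t_n$, some rule in the class has risk tending to zero;
- at $t=C_1t_n$, every rule in the class has risk at least $1/8$ for all large $n$.

A critical level of order one means that even some signals bounded away from zero cannot be recovered. Only the lower bound has content in that case.

### 4.2 Main Theorems

**Theorem 1 (number of tests).** *Assume (C1)–(C5), and let $k=\min(s,q)$. The critical levels for $(m,L)$-rules are as follows.*

*(i) If $1\le m\le(1-\gamma)s\log_2(p/L)$, they are*
$$\min(1,s\sqrt k\,\lambda)\ \text{ for selection},\qquad s\lambda\ \text{ for screening}.$$
*Both are attained with one test.*

*(ii) If $m\ge(1+\gamma)s\log_2p$, they are*
$$\lambda+\sqrt{\frac{\log p}{m}}\,\min(1,s\sqrt k\,\lambda)\ \text{ for selection},\qquad \lambda+\sqrt{\frac{\log p}{m}}\,s\lambda\ \text{ for screening}.$$

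When $\log L=o(\log p)$, and in particular for polynomial $L$, the two ranges meet at $(1+o(1))s\log_2p$. Both levels fall there by a factor of order $\sqrt s$. Selection at the noise level is possible exactly when $m\gtrsim\min(n,s^2k\log p)$.

**Theorem 2 (optimality of CIS).** *Assume (C1)–(C4). The critical level for selection by linear screeners is $\min(1,s\sqrt q\,\lambda)$. CIS attains it with $\nu=t\sqrt{\tau n}/(2\|\mathbf y\|)$.*

The new part of Theorem 2 is the lower bound, since a bias bound with the factor $\sqrt q$ already appears in the appendix of He et al. The cutoff is rescaled because $\|\mathbf y\|^2/n$ can have order $s$.

The threshold also appears on typical designs with no correlation structure.

**Theorem 3 (independent Gaussian designs).** *Assume (C1), (C4) and (C5), and let $\mathbf X$ have independent $N(0,1)$ entries. Measure risk conditionally on $\mathbf X$, as the worst case over (C3). Let $m$ lie in either range of Theorem 1, and let $t_n$ be the corresponding screening level. There are constants $C_1,C_2>0$ with the following properties. At $t=C_1t_n$, any sequence of $(m,L)$-rules has screening risk at least $1/8$ with probability tending to one. At $t=C_2t_n$, some sequence has selection risk tending to zero in probability.*

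### 4.3 Comparison of Exponents

Write $t=n^{-\kappa}$ with $\kappa>0$, and $m=\lceil n^\zeta\rceil$. The sufficient condition of He et al. is $\kappa<b-a-d$. For each class below, consistent selection is possible when $\kappa$ is below the listed value and impossible when it is above.

| Class of rules | Critical exponent |
|---|---|
| Linear screeners (attained by CIS) | $b-a-d/2$ |
| $(m,L)$-rules, $\zeta<a+c$ | $\kappa_0=b-a-\min(a,d)/2$ |
| $(m,L)$-rules, $\zeta>a+c$ | $\min\{b,\ \max(\kappa_0,0)+(\zeta-c)/2\}$ |

For example, take $c=0.1$ and $a=d=0.2$. The earlier condition is $\kappa<0.05$, while the exact boundary for CIS is $0.15$. No rule with $\zeta<0.3$ does better. The boundary jumps to $0.25$ as $\zeta$ passes $0.3$, and it reaches the noise exponent $0.45$ at $\zeta=0.7$.

## 5 Least Favorable Designs

Let $N=\lfloor n/4\rfloor$, and equip $\mathbb R^N$ with $\langle u,v\rangle=u^Tv/N$. Define
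$$\iota(u,v)=\sqrt{n/(2N)}\,(u,-u,v,-v,0)\in\mathbb R^n ,$$
where the final zeros pad the length to $n$. This vector has mean zero, and
$$\iota(u,v)^T\iota(u',v')/n=\langle u,u'\rangle+\langle v,v'\rangle .$$

The discrete cosine basis of $\mathbb R^N$ is orthonormal, with entries bounded by $\sqrt2$. From distinct basis vectors $w,w',\omega_1,\dots,\omega_\ell$, form
$$u_0=\frac{w+w'}{\sqrt2},\qquad r=\frac{w-w'}{\sqrt2},\qquad u_i=\omega_i-\frac1\ell\sum_{l=1}^{\ell}\omega_l+\frac w{\sqrt\ell}\quad(1\le i\le\ell).$$
A *star* consists of the *hub* $\iota(u_0,0)$ and the *leaves* $\iota(u_i,0)$, $1\le i\le\ell$. The vectors $u_1,\dots,u_\ell$ are orthonormal, and
$$\langle u_0,u_i\rangle=\langle r,u_i\rangle=\frac1{\sqrt{2\ell}},\qquad\langle r,u_0\rangle=0,\qquad u_0+r=\sqrt{2/\ell}\sum_{i=1}^\ell u_i.\tag{3}$$
The Gram matrix of a star thus has eigenvalues in $[1-2^{-1/2},1+2^{-1/2}]$. An outside column can have loading $\sqrt\ell\,\lambda$ on $r$ while all its correlations with the star stay below $\delta$. This is the source of the square root of the block size.

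Put
$$h=\lceil(1-\gamma/2)s\rceil,\qquad G=Ln^5,\qquad Q=\lfloor p^{1-\gamma^2/8}/L\rfloor,\qquad\bar\rho=\sqrt{1-\rho^2}.$$
For a unit vector $u$, a *pool with offset $\rho u$* consists of $GhQ$ columns $\iota(\rho u,\bar\rho Z)$, each with its own independent uniform $Z\in\{\pm1\}^N$. Note that $n^2GhQ=o(p)$.

**(Model A)** Take one star with $\ell=\min(q-1,\lfloor\gamma s/4\rfloor)$ leaves. Add two pools with offsets $\pm\rho r$, where $\rho=\min\{\sqrt\ell\,\lambda,1/(2h)\}$.

**(Model B)** The first $n^2$ columns, called *candidates*, are $\iota(u^{(j)},0)$ for fixed sign vectors with pairwise inner products at most $\lambda$ in absolute value. For each $j$, add a pool with offset $-\rho u^{(j)}$, where $\rho=\lambda$.

**(Model C)** Take two stars on disjoint basis vectors, each with $\ell=q-1$ leaves, whose hubs are variables 1 and 2. For each star, with its own $r$, add $\lfloor N/2\rfloor$ columns $\iota(\rho r,\bar\rho v_i)$, where $\rho=\sqrt\ell\,\lambda$. The $v_i$ form the regular simplex obtained by centering and normalizing $\lfloor N/2\rfloor$ basis vectors. The two simplices use disjoint basis vectors.

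In each model the remaining columns are independent copies of $\iota(0,Z)$.

## 6 Discussion

When $q\le s$, the simple design of CIS loses nothing in rate. Larger conditioning sets and nonlinear statistics do not help, and neither does adaptivity below the threshold. When $q\gg s$, a nonlinear fit within blocks replaces $\sqrt q$ by $\sqrt s$. If only screening is wanted, keeping whole blocks removes the block-size factor.

The lower bounds for small $m$ do not apply to iterative CIS, PC-simple or the full lasso. In those methods one decision can depend on comparisons among all $p$ variables. Theorem 1 measures how much information about the response each of their decisions must use to improve on the one-test rules.

Some questions remain open. When $L$ is a fixed power of $p$, we locate the threshold only within a constant factor. The upper bounds are proved for Gaussian errors and known tuning parameters, and the rule of Section 3.3 uses exhaustive search.

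## Appendix

Throughout, $n$ is large and $C$ depends only on the constants of Section 4.1. "With high probability" means with probability tending to one, uniformly over the instances concerned.

### Proof of Theorem 1

For $m\ge n$, both levels in (ii) have order $\lambda$. That case follows from the rule with $m=n$ and from Step 2.1. We therefore assume $m\le n$.

#### Step 1: Upper bounds

From (C2), this step uses only the block structure, the eigenvalue bounds and $\|\mathbf x_j\|^2\le2n$.

**Step 1.1.** We first analyze the selector (2).

**Lemma 1.** *Let $D$ be positive semidefinite of order at most $p$, with diagonal entries at most $4$. Suppose $v^TDv\ge\tau_0\|v\|^2$ for all $2s$-sparse $v$, where $0<\tau_0\le1$. Let $\beta$ satisfy (C3) with support $S$, and let $z=D\beta+\mathbf e+\xi$, where $E\exp(v^T\xi)\le\exp(\sigma^2v^TDv/2)$ for all $v$. There is an event of probability at least $1-p^{-2}$, not depending on $\mathbf e$, on which*
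$$t\ge C(\tau_0)\big(\sqrt{|S|+1}\,\|\mathbf e\|_\infty+\sigma\sqrt{\log p}\big)\quad\text{implies}\quad\mathrm{Sel}_{\tau_0}(D,z)=S.$$

*Proof.* Let $v^o$ equal $D_{SS}^{-1}z_S$ on $S$ and zero elsewhere. Put $g=z-Dv^o$, so that $g_S=0$.

Every coordinate of $v^o-\beta$ and of $g$ has the form $x^T(\mathbf e+\xi)$, where $x$ is deterministic and has at most $|S|+1$ nonzero entries. In the first case $x^TDx\le1/\tau_0$. In the second, $x^TDx$ is a Schur complement and is at most $4$. In both cases $\|x\|\le2/\tau_0$.

Cauchy–Schwarz and a sub-Gaussian union bound now give, for $C(\tau_0)$ large,
$$\max(\|v^o-\beta\|_\infty,\|g\|_\infty)<\tau_0t/4.$$
In particular, $v^o$ has support $S$. For an $s$-sparse $v$, the objective at $v$ minus its value at $v^o$ is at least
$$\sum_l\Big[\tau_0(v_l-v_l^o)^2-2(v_l-v_l^o)g_l+\frac{\tau_0t^2}{16}\big(1\{v_l\ne0\}-1\{l\in S\}\big)\Big].$$
A false inclusion contributes at least $\tau_0t^2/16-g_l^2/\tau_0>0$. A false exclusion contributes at least $\tau_0(9t^2-t^2)/16>0$. All other terms are nonnegative. ∎

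**Step 1.2.** In a block $\mathcal S$ we have $z=D\beta_{\mathcal S}+\mathbf e+\xi$, with $\xi\sim N(0,D/n)$ and $\|\mathbf e\|_\infty\le s\delta$. A block has at most $k$ active variables. By Lemma 1 and a union bound over blocks, selection succeeds with high probability if
$$t\ge C(\sqrt k\,\|\mathbf e\|_\infty+\lambda)\quad\text{in every block}.\tag{4}$$

For screening, a block with $\beta_{\mathcal S}\neq0$ satisfies
$$\|D\beta_{\mathcal S}\|_\infty\ge\beta_{\mathcal S}^TD\beta_{\mathcal S}/\|\beta_{\mathcal S}\|_1\ge\tau t.$$
Also $\|\xi\|_\infty\le C\lambda$ in all blocks with high probability. So if (4) holds with $k$ replaced by $1$, exactly the active blocks are kept. They contain at most $sq\le n$ variables. This proves the upper bounds in (i).

**Step 1.3.** We turn to the rule of Section 3.3. Here $m'\ge(\gamma/20)s\log p$. Put $\tilde D=\tilde{\mathbf X}^T\tilde{\mathbf X}/m'$. Standard Gaussian bounds give, with high probability,
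$$\|\Gamma\|\le3,\qquad\|\Gamma\varepsilon\|\le2\sqrt{m'},\qquad\max_j\tilde D_{jj}\le4.$$

The $2s$-sparse unit vectors have a $1/n$-net, taken support by support, of size at most $(3np)^{2s}\le p^{3s}$. For each net point $v$, the variable $\|\tilde{\mathbf X}v\|^2$ is $\chi^2_{m'}$ times a number at least $\tau/2$. For a small constant $x>0$,
$$P(\chi^2_{m'}\le xm')\le(ex)^{m'/2}\le p^{-4s}.$$
Passing from the net to all such vectors changes $\|\tilde{\mathbf X}v\|$ by $O(n^{-1/2})$. Hence, with high probability, $v^T\tilde Dv\ge\tau'\|v\|^2$ for all $2s$-sparse $v$, where $\tau'=x\tau/4$.

The rounding error $\tilde{\mathbf y}-\Gamma\mathbf y$ has norm at most $\sqrt{m'}$. Rounding $\beta$ to the grid moves $\tilde{\mathbf X}\beta$ by at most $1$. So $\tilde{\mathbf y}\in\mathcal U$ with high probability.

By volume comparison, a ball of radius $4\sqrt{m'}$ contains at most $(4.5\sqrt{2\pi e})^{m'}\le2^{5m'}$ integer points. The probability that another point of $\mathcal U$ gives the same $m-1$ answers is therefore at most $(3n^2p)^s2^{5m'-m+1}$. This tends to zero, because $m-5m'\ge(1+\gamma/2)s\log_2p-5$. Thus the rule recovers $\tilde{\mathbf y}$.

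Given $\Gamma$ and $\varepsilon$, the rounding errors are independent and centered, and each lies in an interval of length one. Given $\Gamma$, the vector $\tilde\xi=\tilde{\mathbf X}^T(\tilde{\mathbf y}-\tilde{\mathbf X}\beta)/m'$ therefore satisfies the hypothesis of Lemma 1 for $\tilde D$, with $\sigma^2=10/m'$. So Step 3 of the rule succeeds when $t\ge C\sqrt{\log p/m}$.

For Step 4 of the rule, the least squares error $v$ satisfies
$$\tau'\|v\|_1^2/(2s)\le v^T\tilde Dv\le2\|v\|_1\|\tilde\xi\|_\infty .$$
Hence $\|\hat\beta-\beta\|_1\le Cs\sqrt{\log p/m}$ with high probability. Step 1.2 then applies with $\|\mathbf e\|_\infty\le\delta\|\hat\beta-\beta\|_1$, since it allows $\mathbf e$ to depend on $\varepsilon$. This proves the upper bounds in (ii).

#### Step 2: Lower bounds

**Step 2.1.** Take any design with $\|\mathbf x_j\|^2\le2n$, and give a uniformly chosen variable $J$ the coefficient $\lambda/2$. Then $I(J;\mathbf y)\le(\log p)/4$. By Fano's inequality for lists, screening succeeds with probability at most
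$$\frac{I(J;\mathbf y)+\log2}{\log(p/n)}\le\frac14+o(1).$$
Selection implies screening, so this gives the term $\lambda$ for both tasks.

**Step 2.2.** We need two hypercontractive inequalities. Write $\mathrm{Ent}\,\varphi=E\varphi\log\varphi-E\varphi\log E\varphi$, and let $E_i$ and $\mathrm{Ent}_i$ act on coordinate $i$ alone. We use three standard facts.

- For independent coordinates, $\mathrm{Ent}\,\varphi\le\sum_iE\,\mathrm{Ent}_i\varphi$ (Boucheron et al., 2013, Chapter 4).
- Suppose $1\le r_1\le r_2$ and $\|E[\varphi(Y)\mid Y']\|_{r_2}\le\|\varphi(Y)\|_{r_1}$ for all $\varphi\ge0$. Then the same holds for vectors of independent copies of $(Y,Y')$, by Minkowski's inequality (Beckner, 1975).
- If $Y,Y'$ are jointly standard Gaussian with squared correlation $\varrho$, then $\|E[\varphi(Y)\mid Y']\|_{1+\alpha}\le\|\varphi(Y)\|_{1+\alpha\varrho}$ for $\alpha>0$ (Nelson, 1973).

For a function $f$ of independent vectors, $f_U$ denotes its conditional expectation given the vectors indexed by $U$.

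**Lemma 2.** *Let $Z_1,\dots,Z_h$ be independent and uniform on $\{\pm1\}^N$. Let $f$ be a function of their sum with $0\le f\le e^B$ and $Ef=1$. For $R>4$ and nonempty $U$,*
$$\|f_U\|_{R/(R-1)}\le\exp\Big\{\frac{B|U|}{(R-4)h}\Big\}.$$

*Proof.* Let $0<\vartheta<1$, and let $\varphi$ take the values $1\pm x$ with equal probability, where $|x|\le1$. The binomial series gives
$$(E\varphi^\vartheta)^{1/\vartheta}\le E\varphi^\vartheta\le1-\vartheta(1-\vartheta)\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}=1-\vartheta(1-\vartheta)\,\mathrm{Ent}\,\varphi.\tag{5}$$

First take $N=1$ and any nonnegative, nonzero function $f$ of the sum. Let $f_i=E[f\mid Z_1,\dots,Z_i]$, which is symmetric in its arguments. Fix $i\ge2$ and rescale so that $\varphi=f_i^{1/\vartheta}$ has mean one. Apply (5), by homogeneity, in coordinate $i$. Symmetry gives $E\,\mathrm{Ent}_i\varphi\ge\mathrm{Ent}\,\varphi/i$, so
$$\|f_{i-1}\|_{1/\vartheta}=\big\{E(E_i\varphi^\vartheta)^{1/\vartheta}\big\}^{\vartheta}\le\exp\{-\vartheta^2(1-\vartheta)\,\mathrm{Ent}\,\varphi/i\}.$$
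Put $\vartheta'=\vartheta+\vartheta^2(1-\vartheta)/i$. Jensen's inequality under the density $\varphi$ gives
$$\|f_i\|_{1/\vartheta'}=\big\{E\,\varphi\cdot\varphi^{\vartheta/\vartheta'-1}\big\}^{\vartheta'}\ge\exp\{-(\vartheta'-\vartheta)\,\mathrm{Ent}\,\varphi\}\ge\|f_{i-1}\|_{1/\vartheta}.$$

Let $R_i=4+(R-4)i/|U|$ and $R_i^*=R_i/(R_i-1)$. For $i>|U|$, choose $\vartheta=1-1/R_{i-1}$. Since $\vartheta^2\ge1-2/R_{i-1}$,
$$\frac1{1-\vartheta'}\ge\frac{iR_{i-1}}{i-1+2/R_{i-1}}\ge\frac{iR_{i-1}}{i-1}-\frac{2i}{(i-1)^2}\ge\frac{iR_{i-1}-4}{i-1}=R_i .$$
Thus $\|f_{i-1}\|_{R_{i-1}^*}\le\|f_i\|_{R_i^*}$. Iterating gives $\|f_U\|_{R/(R-1)}\le\|f\|_{R_h^*}$.

This inequality tensorizes to every $N$. Finally, $Ef=1$ and $f\le e^B$ imply $\|f\|_{R_h^*}\le e^{B/R_h}$. ∎

**Lemma 3.** *Let $Y=\sigma Z+\varepsilon'$, where $Z$ is uniform on $\{\pm1\}^N$, $\varepsilon'$ is an independent standard Gaussian vector, and $0<\sigma\le1/2$. Then $\|E[\varphi(Y)\mid Z]\|_2\le\|\varphi(Y)\|_{1+4\sigma^2}$ for all $\varphi\ge0$.*

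*Proof.* By tensorization, take $N=1$, and assume $E\varphi(Y)=1$. Put $T=E[Z\mid Y]=\tanh(\sigma Y)$. The square of the left side is $1+(E\varphi T)^2$.

Both $T$ and $Y$ are symmetric and $|T|\le\sigma|Y|$, so $Ee^{xT}\le Ee^{x\sigma Y}\le e^{x^2\sigma^2}$. The variational formula for entropy gives $xE\varphi T\le\mathrm{Ent}\,\varphi+x^2\sigma^2$ for all $x$. Hence $(E\varphi T)^2\le\varrho\,\mathrm{Ent}\,\varphi$, where $\varrho=4\sigma^2\le1$. By Jensen's inequality,
$$\|\varphi\|_{1+\varrho}^2\ge\exp\{2\varrho\,\mathrm{Ent}\,\varphi/(1+\varrho)\}\ge1+\varrho\,\mathrm{Ent}\,\varphi.\qquad∎$$

**Step 2.3.** Put $B=m\log2+2\log n$, and set
$$(\eta,h')=(1/8,\ h)\ \text{ in case (i)},\qquad(\eta,h')=\Big(\sqrt{\frac{\gamma\log p}{144\,m}},\ 1\Big)\ \text{ in case (ii)}.$$
Let $V,V_1,V_2,\dots$ be independent copies of $\iota(0,\bar\rho Z)$. For use in Theorem 3, Steps 2.3 and 2.4 also allow $V\sim N(0,I_n)$.

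For a measurable $\psi:\mathbb R^n\to[0,1]$, define
$$\pi(v_1,\dots,v_{h'})=E\,\psi\Big(\eta\sum_iv_i+\varepsilon\Big),\qquad\bar\pi=E\,\pi(V_1,\dots,V_{h'}),\qquad f=\pi/\bar\pi.$$
We claim there are a constant $\alpha\in(0,1]$ and a number $\Delta\le2Qp^{-\gamma^2/8}$ such that
$$\bar\pi\ge e^{-B}\quad\text{implies}\quad Ef_U^{1+\alpha}\le\Delta^{\alpha|U|}\ \text{ for all nonempty }U.\tag{6}$$

In case (i), take $\alpha=1/(R-1)$. Lemma 2 gives (6) with $\log\Delta=RB/\{(R-4)h\}$. Now $B/h\le(1-\gamma/2)\log(p/L)+2\log n$. So a large constant $R$ gives $\Delta\le(p/L)^{1-\gamma/4}$, which suffices by (C5).

In case (ii), take $\alpha=1$. The vector $\eta V$ is a signed sum of $N$ orthogonal vectors with a common norm $\sigma\le3\eta$. Apply Lemma 3 to $\psi/\bar\pi$, after averaging over the directions orthogonal to these vectors. Since $B\le m$,
$$Ef^2\le e^{8\sigma^2B}\le e^{72\eta^2m}=p^{\gamma/2}.$$
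So $\Delta=p^{\gamma/2}$ suffices, again by (C5).

For Gaussian $V$, Nelson's inequality gives $Ef_U^{1+\alpha}\le\exp\{\alpha(1+\alpha)B\varrho\}$, where $\varrho=|U|\eta^2/(1+h'\eta^2)$. This yields (6) with the same $\alpha$ and $\Delta$.

**Step 2.4.** We now show that no decision distinguishes a sum of pool vectors from a sum of fresh ones.

Index the random parts of a pool as $V_{g,i,j}$, with $g\le G$, $i\le h$ and $j\le Q$. A *draw* selects one column $(g_i,i,j_i)$ for each $i\le h$. The $j_i$ are independent and uniform. The $g_i$ share one uniform value in case (i), and they are independent and uniform in case (ii).

Fix $\mathbf y_0\in\mathbb R^n$. Let $\mu$ be the law of $\mathbf y_0+\eta\sum_{i\le h}V_i+\varepsilon$ with fresh $V_i$. Let $\hat\mu$ be its law, given the pool, when the $V_i$ come from a draw.

**Lemma 4.** *Fix an $(m,L)$-rule, its seed, and all columns outside the pool. Let $A_j$ be the set of responses for which variable $j$ is kept. With probability at least $1-e^{-n}$ over the pool,*
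$$\max_j|\hat\mu(A_j)-\mu(A_j)|\le2s/n.$$

*Proof.* First fix $\psi$ with $\bar\pi\ge e^{-B}$. For each $g$, put
$$F_g=Q^{-h'}\sum_{j_1,\dots,j_{h'}}f(V_{g,1,j_1},\dots,V_{g,h',j_{h'}}).$$
Let $\Lambda=\sqrt{Q/\Delta}$, which exceeds every fixed power of $n$. Truncate $f$ to
$$\tilde f=f\cdot1\{f_U\le(\Delta\Lambda)^{|U|}\text{ for all }U\ne\emptyset\},$$
and let $\tilde F_g\le F_g$ be the corresponding average. By (6),
$$1-E\tilde f\le\sum_{U\ne\emptyset}E\big[f_U1\{f_U>(\Delta\Lambda)^{|U|}\}\big]\le(1+\Lambda^{-\alpha})^{h}-1.$$
Two independent index tuples agree exactly on $U$ with probability at most $Q^{-|U|}$. Also $\tilde f_U\le(\Delta\Lambda)^{|U|}$ and $E\tilde f_U\le1$. Therefore
$$\mathrm{Var}\,\tilde F_g\le\sum_{U\ne\emptyset}Q^{-|U|}E\tilde f_U^2\le(1+\Lambda^{-1})^h-1.$$
It follows that $E\min(F_g,1)\ge1-1/(4n)$.

Now let $\psi$ depend on the pool through a fixed set of at most $2nL$ values of $g$, and condition on the vectors with those values. The other $F_g$ are independent, and they make up a fraction at least $1-2n^{-4}$ of the total. Hoeffding's inequality for $\min(F_g,1)$ shows that
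$$\frac1G\sum_g\bar\pi F_g\ge(1-1/n)\bar\pi-e^{-B}\tag{7}$$
fails with probability at most $\exp\{-G/(2n^2)\}=\exp(-Ln^3/2)$. When $\bar\pi<e^{-B}$, (7) is trivial.

Call an intersection of at most $m$ test sets or their complements a *cell*. Specify a cell by writing each term of each string as a bit or as a position in $\mathbf X$. There are at most $\{5(np+2)^L\}^m\le\exp(Ln^2)$ specifications. Each refers to at most $nL$ values of $g$.

In case (i), apply (7) to $\psi=1_A(\mathbf y_0+\cdot)$ for every specified cell $A$. Its left side is $\hat\mu(A)$, and $\bar\pi=\mu(A)$.

In case (ii), replace the fresh vectors by pool vectors one at a time. For every cell $A$, every $i$, and every choice of pool vectors $v_1,\dots,v_{i-1}$ at the earlier indices, apply (7) at index $i$ to
$$\psi(x)=P\Big(\mathbf y_0+\eta\sum_{l<i}v_l+x+\eta\sum_{l>i}V_l\in A\Big).$$
This multiplies the number of specifications by at most $hp^h$, and it involves at most $h$ further values of $g$. Average over $v_1,\dots,v_{i-1}$ and iterate over $i$.

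In both cases a union bound shows that, with probability at least $1-e^{-n}$, every cell satisfies
$$\hat\mu(A)\ge(1-s/n)\mu(A)-s\,2^{-m}n^{-2}.$$
However the rule uses $\mathbf X$, both $A_j$ and its complement are disjoint unions of at most $2^m$ cells. Summing over these cells proves the lemma. ∎

**Step 2.5.** Models A, B and C satisfy (C2) with high probability. Their columns are standardized by construction, and their entries are at most $1.5\cdot3\sqrt2<7$.

For a unit vector $v$ independent of $Z$, Hoeffding's inequality gives $P(|\langle Z,v\rangle|>x)\le2e^{-Nx^2/2}$. With $x=\lambda$, this shows that the candidates of Model B exist. With $x=4.5\lambda$, the bound is at most $p^{-5/2}$, which permits a union bound over all pairs of columns.

Offsets add at most $\rho^2=o(\lambda)$ to these correlations, and distinct simplex vertices have inner products $O(1/n)$. By (3) and the choice of $\rho$, a star has correlations at most $\lambda$ with all outside columns. The same holds for a candidate. So every block is a singleton or lies inside a star, and (C2) follows.

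**Step 2.6.** For selection, use Model A with $t=2h\eta\rho$, which is at most $\eta\le1/8$. Consider two priors on $\beta$.

- Under $H_0$, the hub has coefficient $0$, each leaf has $1/2$, and a draw from the pool with offset $-\rho r$ has coefficients $\eta$.
- Under $H_1$, the hub has coefficient $t$, each leaf has $1/2-t\sqrt{2/\ell}$, and a draw from the pool with offset $\rho r$ has coefficients $\eta$.

All other coefficients vanish. Both priors satisfy (C3), because $1+\ell+h\le s$ and the leaf coefficients lie in $[1/4,1/2]$.

By (3), passing from $H_0$ to $H_1$ changes the contribution of the star by $\iota(-tr,0)$. It changes the contribution of the offsets by $\iota(2h\eta\rho r,0)$, and the two changes cancel. Both response laws therefore have the form $\hat\mu$, with the same $\mathbf y_0$ and the same $\mu$.

By Lemma 4, the two probabilities of keeping the hub differ by at most $4s/n$. Averaging over the design and the seed shows that the risk is at least $1/2-o(1)$. Finally, $t=\eta\min(1,2h\sqrt\ell\,\lambda)$, with $h\ge s/2$ and $\ell\ge\gamma k/8$. Together with Step 2.1, this gives both selection bounds.

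**Step 2.7.** For screening, use Model B with $t=h\eta\rho\le\eta$. Under $H_j$, candidate $j$ has coefficient $t$, a draw from its pool has coefficients $\eta$, and all other coefficients vanish. The offsets cancel the candidate. So Lemma 4 applies to all $n^2$ hypotheses, with $\mathbf y_0=0$ and the same $\mu$.

Let $\bar\mu$ be the average of $\mu(A_j)$ over the candidates, and let $\mathrm{err}_j$ be the failure probability under $H_j$. Success requires keeping $j$, so
$$\mathrm{err}_j\ge1-\mu(A_j)-2s/n.$$
Under $H_j$, the expected fraction of candidates kept is at least $\bar\mu-2s/n$. It is at most $1/n+\mathrm{err}_j$, since success allows only $n$ variables. The average of $\mathrm{err}_j$ is thus at least
$$\max(1-\bar\mu,\bar\mu)-o(1)\ge1/2-o(1).$$
Average over the design and the seed, and note that $t\ge\eta s\lambda/2$. Together with Step 2.1, this completes the proof. ∎

### Proof of Theorem 2

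**Step 1: Upper bound.** In the notation of Step 1.2, $|(D^{-1}\mathbf e)_j|\le\sqrt q\,s\delta/\tau$, and $(D^{-1}\xi)_j$ is Gaussian with variance at most $1/(\tau n)$. So, with high probability,
$$\max_j|(D^{-1}z)_j-\beta_j|\le Cs\sqrt q\,\lambda.$$
Since $1\le(D^{-1})_{jj}\le1/\tau$, formula (1) shows that the stated cutoff selects $\mathcal M_0$ once $t$ is a large multiple of $s\sqrt q\,\lambda$.

**Step 2: Lower bound.** Fix a design from Model C that satisfies (C2), and fix a linear screener. Put $\mathbf a=\mathbf a_1+\mathbf a_2$ and $\mathbf a'=\mathbf a_1-\mathbf a_2$.

Let $H$ be the sum of the $s-1$ largest values of $|\mathbf a^T\mathbf x_l|$ over $l\ge3$. The average of any $i$ of these values is at most $H/\min(i,s-1)$.

By (3), each hub equals $\sqrt{2\ell}$ times the average of its leaves, minus $\rho^{-1}$ times the average of its simplex columns. Since $\sqrt{2\ell}\le1/\rho$, for $j=1,2$ we obtain
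$$|\mathbf a^T\mathbf x_j|\le H\Big\{\frac{\sqrt{2\ell}}{\min(\ell,s-1)}+\frac1{(s-1)\rho}\Big\}\le\frac Ht,\qquad t=\tfrac14\min\{1,(s-1)\rho\}.$$

Choose $\beta^0$ with entries $\pm1$ on those $s-1$ columns, and zero elsewhere, so that $\mathbf a^T\mathbf X\beta^0=H$. Consider the four vectors obtained by also giving variable 1 or variable 2 the coefficient $\pm t$. Use the same noise for all four. On the event $\mathbf a^T\varepsilon\ge0$, which has probability at least $1/2$, all four responses satisfy $\mathbf a^T\mathbf y\ge0$.

When variable 1 is active, correct selection requires $|\mathbf a_1^T\mathbf y|>|\mathbf a_2^T\mathbf y|$. This means $(\mathbf a^T\mathbf y)(\mathbf a'^T\mathbf y)>0$, and hence $\mathbf a'^T\mathbf y>0$. Averaging over the two signs gives $\mathbf a'^T(\mathbf X\beta^0+\varepsilon)>0$.

Correct selection at both vectors with variable 2 active gives the opposite inequality. So on this event at least one of the four selections fails, and one of the four failure probabilities is at least $1/8$. ∎

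### Proof of Theorem 3

With high probability, all $\|\mathbf x_j\|^2/n$ lie in $[1/2,2]$ and all blocks are singletons. Step 1 of the proof of Theorem 1, with $q=k=1$, then gives the upper bound. Step 2.1 gives the term $\lambda$ in the lower bound. It remains to find the pools of Model B inside the Gaussian design.

Condition on the first $n^2$ columns, which serve as candidates. Put $\rho=\gamma^2\lambda/100$ and $P_j=N(-\rho\mathbf x_j,I_n)$. Under $P_j$, the log likelihood ratio against $N(0,I_n)$ has law $N(v/2,v)$, with $v\le2\rho^2n$. It exceeds $(\gamma^2/16)\log p$ with probability at most $p^{-2}$.

Let $P_j'$ be $P_j$ conditioned on not exceeding this value. Its density ratio against $N(0,I_n)$ is at most $2p^{\gamma^2/16}$. Hence $N(0,I_n)$ is a mixture in which each $P_j'$ has weight $p^{-\gamma^2/16}/(2n^2)$.

Generate the remaining columns by first drawing their mixture labels. Since $GhQ\le n^6p^{1-\gamma^2/8}$, with high probability every label $j$ occurs at least $GhQ$ times. Given the labels, take the first $GhQ$ columns with label $j$ as the $j$th pool. Jointly, these pools are within total variation distance $1/p$ of independent columns $-\rho\mathbf x_j+V$ with $V\sim N(0,I_n)$.

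Lemma 4 and Step 2.7 now apply with $t=h\eta\rho$. For each seed, with high probability over the design and labels, the average failure probability is at least $1/2-o(1)$. The priors do not depend on the seed. By Fubini's theorem and Markov's inequality, the conditional screening risk is at least $1/2-o(1)$ with high probability over $\mathbf X$. ∎
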